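\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{corollary}{{\sc Corollary}}
\newtheorem{definition}{{\sc Definition}}
\newtheorem{claim}{{\sc Claim}}
\newcommand{\LOTS}{\texttt{LOTS}}
\newcommand{\ECATS}{\texttt{ECATS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wmax}{w_{\max}}

\title{\bf Truthful Airport Slot Allocation with Cascading Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study deterministic truthful slot allocation at an airport where congestion spills from one slot into the next. Each movement is an agent with a public priority weight and a private value for every slot. We prove three results.
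(a)~For a runway queue with weather-dependent service and a linear waiting cost, there is a dichotomy. If the weather scenarios can be ranked from worst to best, the exact optimum can be implemented truthfully in strongly polynomial time. Any two slot types that rank a pair of scenarios oppositely make the problem NP-hard.
(b)~Consider any nondecreasing polyhedral convex congestion cost that vanishes at $B$ movements per slot and forbids more than $C$, where $B\geqslant 8\lceil C^{2/3}\rceil$. We give a deterministic, truthful, individually rational, polynomial-time mechanism that never violates a capacity limit. It loses at most an $O(C^{2/3}/B)$ fraction of the optimum plus, per slot, $O(C^{2/3})$ times the largest weighted value.
(c)~For rolling capacity limits and queues under arbitrary weather, this mechanism obtains a $1-O(C^{-1/3})$ fraction of the optimum, provided that $C/B$ and the ratios between positive weighted values are bounded. The capacity required does not grow with the number of slots or movements.
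\end{abstract}

\smallskip\noindent
{\bf Keywords:} airport slot allocation, rolling capacity, queueing delay, congestion tolls, deterministic mechanism design.

\section{Introduction}

At a busy airport, delay does not stay in the time interval where it starts. Aircraft that cannot be served in their own slot join a queue and use the runway time of later slots. How fast the queue drains depends on weather that is unknown when the schedule is drawn up. Planning models therefore evaluate a schedule through a stochastic queue \citep{jacquillat}. Slot coordinators impose {\em rolling limits}, which cap the traffic in overlapping windows of consecutive slots \citep{zografos,ribeiro}. In both cases, congestion depends on the whole vector of slot loads.

Economists have long recommended pricing congested facilities \citep{vickrey,carlin}, but the right prices depend on values that only the airlines know. \citet{dixit} elicit these values with the mechanism \ECATS. It maximizes a sum of values, weighted in favor of remote cities, minus a congestion penalty, and it charges weighted Vickrey--Clarke--Groves (VCG) payments. It is deterministic, truthful, individually rational and strongly polynomial. It is tractable because each slot has its own limit and its own penalty, so that the allocation is a $b$-matching. Its authors list cascading congestion and rolling limits as open directions.

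The obstacle is that VCG payments need an exact optimizer, and an approximation algorithm generally destroys their incentives \citep{nisanronen}. The literature on multi-unit combinatorial auctions offers several ways around this, each at a cost.
\begin{itemize}
\item With supply logarithmic in the number of goods, there are near-optimal mechanisms that use lotteries and are truthful in a probabilistic sense \citep{archer,laviswamy}.
\item With such supply, deterministic mechanisms achieve a logarithmic factor for general bidders \citep{bartal}, and a factor close to $e/(e-1)$ for single-minded bidders \citep{azar}.
\item Deterministic approximation schemes are known for a constant number of goods \citep{dobzinski,krysta}.
\end{itemize}

Another old idea is to offer each agent the prices that would clear the market in her absence. This is truthful by construction, but the agents then face different prices, and their choices need not fit together. \citet{cordoba} and \citet{kovalenkov} study such mechanisms in large economies under regularity conditions. The analogous rule for revenue performs arbitrarily badly in the worst case \citep{goldberg}. \citet{hsu} bound the excess demand at a single Walrasian price vector, for fixed supplies and generic valuations. Our mechanism uses this leave-one-out idea. Our addition is a worst-case analysis that applies when the supplies of the goods are coupled.

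Integrality under uncertain weather has been studied for ground delay programs. \citet{ball} prove it for arbitrary scenarios when flights are interchangeable. \citet{glover} treat individual flights when the bad weather clears at a random time. In our setting, every movement has arbitrary values for the slots.

\subsection*{Our Contributions}

We propose the mechanism \LOTS\ ({\bf L}eave-{\bf O}ne-out {\bf T}olls for {\bf S}lots). We also determine which weather patterns allow the exact approach of \ECATS\ to survive a runway queue.
\begin{itemize}
\item \LOTS\ applies to every nondecreasing polyhedral convex cost that vanishes at $B$ movements per slot and forbids more than $C$, with $B\geqslant8\lceil C^{2/3}\rceil$. It is deterministic, truthful, individually rational and polynomial (Theorem~\ref{thm:truth}).
\item Its schedule is feasible at every report profile. Its loss is at most an $O(C^{2/3}/B)$ fraction of the optimum plus, per slot, $O(C^{2/3})$ times the largest weighted value. For rolling limits and queues, this gives a $1-O(C^{-1/3})$ approximation when $C/B$ and the ratios between positive weighted values are bounded (Theorem~\ref{thm:main}).
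\item For a queue with linear waiting cost and ordered weather scenarios, the linear relaxation is integral at every capacity. The optimum can then be implemented truthfully in strongly polynomial time (Theorem~\ref{thm:ordered}). This covers a planner who knows only each slot's service distribution and guards against the worst correlation (Corollary~\ref{cor:robust}).
\item Every set of slot types that permits unordered scenarios gives an NP-hard problem (Theorem~\ref{thm:hard}).
\end{itemize}
The analysis of \LOTS\ rests on one observation. All the movements that choose slot $h$, each at its own tolls, occupy $h$ together in the optimum of a {\em single} program, in which one movement in $h$ is exempt from congestion. We know of no earlier deterministic truthful polynomial-time mechanism for such coupled limits that approaches the optimum at a capacity independent of the numbers of slots and agents.

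Section~\ref{sec:model} gives the model and Section~\ref{sec:mech} the mechanism. Section~\ref{sec:results} contains the results, and Section~\ref{sec:concl} discusses their limits.

\section{The Model}\label{sec:model}

The slots are $S=\{1,\dots,n\}$, in time order, and the movements are $M=\{1,\dots,m\}$. As in \citet{dixit}, each movement $i$ is an agent with a private value $v_{ij}\geqslant0$ for each slot $j$. Its utility is the value of its slot minus its payment. It also has a public weight $\rho_i>0$, such as a remote city opportunity factor. We write $w_{ij}=\rho_iv_{ij}$ and $\wmax=\max_{i,j}w_{ij}$.

The option $0$ means receiving no slot, and $w_{i0}=0$. Let $S_0=S\cup\{0\}$. Let $e_j\in\mathbb{R}^n$ be the $j$th unit vector, and put $e_0=0$.

A {\em fractional allocation} is a matrix $x=(x_{ij})_{i\in M,j\in S}\geqslant0$ whose rows $x_i$ have sum at most one. We put $x_{i0}=1-\sum_{j\in S}x_{ij}$. An {\em allocation} is an integral such matrix. The load of slot $j$ is $y_j(x)=\sum_ix_{ij}$. For a vector $y$ and a set $I$ of slots, $y(I)=\sum_{j\in I}y_j$.

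A {\em congestion function} is a nondecreasing convex function $c:\mathbb{R}^n_{\geqslant0}\to[0,\infty]$ with $c(0)=0$. It is public, and its epigraph is given as the projection of a rational polyhedron. The value $\infty$ marks a violated limit. The {\em social utility} is
\[
\SU(x)=w\cdot x-c(y(x)).
\]
Our benchmark $\OPT$ is the maximum of $\SU$ over fractional allocations. It is at least the social utility of every allocation.

\subsection{Cascading Congestion}

The following functions, and their sums, are congestion functions.
\begin{itemize}
\item {\em Separate slots.} \ECATS\ uses $c(y)=g\sum_j(y_j-T_j)^+$ for thresholds $T_j$, with $c(y)=\infty$ if some $y_j$ exceeds its limit $C_j$.
\item {\em Rolling limits.} Each of a list of intervals $I$ has a limit $C_I$. The cost is $\infty$ if $y(I)>C_I$ for some listed $I$, and zero otherwise.
\item {\em The weather queue.} A scenario $\omega$ from a finite set $\Omega$ occurs with probability $\pi_\omega>0$. In it, the runway can serve an integer number $s^\omega_t$ of movements in slot $t$. With a waiting cost $g>0$,
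\begin{equation}\label{eq:queue}
q^\omega_0=0,\qquad q^\omega_t=(q^\omega_{t-1}+y_t-s^\omega_t)^+,\qquad c(y)=g\sum_{\omega\in\Omega}\pi_\omega\sum_{t\in S}q^\omega_t .
\end{equation}
We again set $c(y)=\infty$ if some $y_j$ exceeds an integer limit $C_j$.
\end{itemize}

\begin{definition}
Let $B\leqslant C$ be positive integers. A congestion function is {\em $(B,C)$-bounded} if $c(B\one)=0$, and $c(y)=\infty$ whenever some $y_j>C$. It is {\em interval-based} if, in addition, $c(y)$ is determined by the numbers $(y(I)-B|I|)^+$, where $I$ ranges over the intervals of slots.
\end{definition}

A sum of the examples above is interval-based if all thresholds and service rates are at least $B$, every slot has a limit $C_j\in[B,C]$, and $C_I\geqslant B|I|$ for every listed $I$. For the queue, this holds because $q^\omega_t$ is the largest value of $(y(I)-s^\omega(I))^+$ over intervals $I$ ending at $t$.

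\subsection{Desirable Properties}

A deterministic mechanism maps the reported values to an allocation $A$ and to payments.

\begin{definition}
A mechanism is {\em dominant strategy truthful} if reporting $v_i$ maximizes the utility of every movement $i$, whatever the others report. It is {\em individually rational} if a truthful report always yields nonnegative utility. It is {\em feasible} if $c(y(A))<\infty$ at every report profile.
\end{definition}

As usual, an algorithm is {\em strongly polynomial} if it uses polynomial space and its number of arithmetic operations is polynomial in the number of input numbers.

\section{The Proposed Mechanism}\label{sec:mech}

Let $c$ be $(B,C)$-bounded. Put
\[
K=\lceil C^{2/3}\rceil,\qquad \varepsilon=K/B,
\]
and assume $B\geqslant8K$. If $m\leqslant B$, we give every movement a favorite slot for free, which is truthful and optimal. From now on, let $m>B$.

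The mechanism replaces each load by a slightly larger, convex function of it. Let $\psi(t)=3K+t+t^2/K^2$. Let $\varphi:\mathbb{R}\to\mathbb{R}$ agree with $\psi$ at the nonnegative integers, be linear between them, and equal $3K$ for $t\leqslant0$. Then $\varphi$ is convex and nondecreasing. Since $C^2\leqslant K^3$,
\begin{equation}\label{eq:phi}
\psi(t)\leqslant\varphi(t)\leqslant\psi(t)+\frac1{4K^2}
\quad\text{and}\quad
t+3K\leqslant\varphi(t)\leqslant t+4K
\qquad(0\leqslant t\leqslant C).
\end{equation}
The function $G(y)=c(\varphi(y_1),\dots,\varphi(y_n))$ is convex, nondecreasing and polyhedral on $\mathbb{R}^n$.

For $M'\subseteq M$ and $h\in S_0$, consider the following program over the fractional allocations of $M'$:
\begin{equation*}
P(M',h):\qquad \max_x\ \sum_{i\in M'}w_i\cdot x_i-G\big(y(x)-e_h\big).
\end{equation*}
For $h\in S$, one movement in slot $h$ is exempt from congestion. A toll vector $p\in\mathbb{R}^n$, extended by $p_0=0$, {\em supports} $x$ in this program if
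\begin{enumerate}
\item[(S1)] every $i\in M'$ uses only options $j\in S_0$ that maximize $w_{ij}-p_j$; and
\item[(S2)] $p$ is a subgradient of $G$ at $y(x)-e_h$.
\end{enumerate}
By linear programming duality, $x$ is optimal if and only if some $p$ supports it. Supporting tolls are nonnegative because $G$ is nondecreasing.

To break ties consistently, replace each $w_{ij}$ with $j\in S$ by $w^\tau_{ij}=w_{ij}-\tau^{(i-1)n+j}$, and keep $w^\tau_{i0}=0$. The following standard facts are proved in the appendix.

\begin{claim}\label{cl:ties}
With the values $w^\tau$, the following hold for all sufficiently small $\tau>0$. Every program $P(M',h)$ has a unique optimum. For every $i$, the optimum of $P(M\setminus\{i\},0)$ is supported by a vector $p^i(\tau)$ of polynomials in $\tau$. These polynomials can be computed in polynomial time without the report of $i$.
\end{claim}

\paragraph{Allocation} Movement $i$ receives an option $a_i\in S_0$ that maximizes $w^\tau_{ih}-p^i_h(\tau)$ over $h\in S_0$ for all sufficiently small $\tau>0$. Call the resulting allocation $A$.

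\paragraph{Payment} Movement $i$ pays $p^i_{a_i}(0)/\rho_i$.

\medskip
Thus each movement faces the marginal congestion costs of the best fractional schedule for the others, divided by its own weight.

\section{Theoretical results}\label{sec:results}

We first analyze \LOTS\ and then turn to exact optimization. The proofs of Theorems~\ref{thm:truth} and~\ref{thm:hard} are in the appendix.

\subsection{General congestion functions}

\begin{theorem}\label{thm:truth}
Let $c$ be $(B,C)$-bounded with $B\geqslant8K$. Then \LOTS\ is deterministic, dominant strategy truthful and individually rational. Its payments are nonnegative, and it runs in polynomial time.
\end{theorem}

The next theorem says that the separate choices of the movements fit together.

\begin{theorem}\label{thm:main}
Let $c$ be $(B,C)$-bounded with $B\geqslant8K$, where $K=\lceil C^{2/3}\rceil$, and let $\varepsilon=K/B$. Then \LOTS\ is feasible, and the following hold at every valuation profile.
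\begin{enumerate}
\item[(a)] $\SU(A)\geqslant(1-5\varepsilon)\,\OPT-3Kn\,\wmax$.
\item[(b)] If $c$ is interval-based and $A$ schedules $m'$ movements, then
\[
\SU(A)\geqslant(1-5\varepsilon)\,\OPT-12\varepsilon\,m'\,\wmax .
\]
\item[(c)] If $c$ is interval-based and every positive $w_{ij}$ is at least $\wmax/H$, then
\[
\SU(A)\geqslant\big(1-17\,\varepsilon H\,C/B\big)\,\OPT .
\]
\end{enumerate}
\end{theorem}

The mechanism does not need to know $\wmax$ or $H$. For bounded $H$ and $C/B$, the factor in (c) is $1-O(C^{-1/3})$, uniformly in $n$ and $m$.

For the proof, fix $\tau>0$ so small that Claim~\ref{cl:ties} holds and every $a_i$ is a best choice at $\tau$. Until the last step of the proof, we write $w$ for $w^\tau$, and $\SU$ and $\OPT$ refer to these values. The number $\wmax$ keeps its original meaning.

Let $x^h$ be the unique optimum of $P(M,h)$ and $W_h$ its value. Since $G$ is nondecreasing, $W_h\geqslant W_0$. Write $y=y(x^0)$ for the planned loads and $N=y(A)$ for the actual loads.

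\begin{lemma}\label{lem:one}
If $a_i=h$, then $x^h_i=e_h$. Hence $N_h\leqslant y_h(x^h)$ for every slot $h$, and $\sum_jN_j\geqslant\sum_jy_j$.
\end{lemma}

\begin{proof}
Let $z$ be the optimum of $P(M\setminus\{i\},0)$. Add the row $e_h$ for movement $i$, and call the result $x$. We claim that $p^i(\tau)$ supports $x$ in $P(M,h)$.

Condition (S1) holds for the other movements because $p^i(\tau)$ supports $z$. It holds for $i$ because $i$ chose $h$ at these tolls. Condition (S2) holds because $y(x)-e_h=y(z)$. So $x$ is optimal, and uniqueness gives $x=x^h$.

The matrix $x^h$ does not depend on $i$. Therefore every movement that chooses $h$ has the row $e_h$ in this one matrix, which bounds $N_h$. Taking $h=0$ shows that every movement left out by $A$ has a zero row in $x^0$. This gives the last inequality.
\end{proof}

It remains to show that one exemption cannot attract much traffic to its slot. This is the purpose of the quadratic term in $\varphi$.

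\begin{lemma}\label{lem:stable}
For every slot $h$, we have $y_h(x^h)\leqslant y_h+3K$.
\end{lemma}

\begin{proof}
Put $y'=y(x^h)-e_h$ and $D=y'_h-y_h$. If the lemma fails, then $D\geqslant2K$. Since $G(y')$ is finite, $0\leqslant y_h<y'_h\leqslant C$.

Consider the midpoint $\bar x=(x^0+x^h)/2$. Its load in a slot $j\ne h$ is $(y_j+y'_j)/2$. Its load in slot $h$ is $\mu+\frac12\leqslant C$, where $\mu=(y_h+y'_h)/2$. By \eqref{eq:phi} and $C/K^2\leqslant C^{-1/3}\leqslant\frac12$,
\begin{align*}
\varphi\big(\mu+\tfrac12\big)
&\leqslant\psi(\mu)+\frac12+\frac{\mu+\frac12}{K^2}
\leqslant\psi(\mu)+1\\
&\leqslant\psi(\mu)+\frac{D^2}{4K^2}
=\frac{\psi(y_h)+\psi(y'_h)}2
\leqslant\frac{\varphi(y_h)+\varphi(y'_h)}2 .
\end{align*}
Thus $\varphi(y_j(\bar x))\leqslant(\varphi(y_j)+\varphi(y'_j))/2$ for $j=h$. For the other slots, the same inequality follows from the convexity of $\varphi$.

Since $c$ is nondecreasing and convex, $G(y(\bar x))\leqslant(G(y)+G(y'))/2$. The value of $\bar x$ in $P(M,0)$ is therefore at least $(W_0+W_h)/2\geqslant W_0$. Uniqueness gives $\bar x=x^0$, and so $x^h=x^0$. But then $D=-1$, a contradiction.
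\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the two lemmas and \eqref{eq:phi}, $N_h\leqslant y_h+3K\leqslant\varphi(y_h)$ for every slot $h$. Hence
\begin{equation}\label{eq:feas}
c(N)\leqslant G(y)<\infty,
\end{equation}
and the mechanism is feasible.

\smallskip\noindent{\em Step 1: the plan is nearly optimal.}
Let $x^*$ attain $\OPT$, and let $y^*$ be its load vector. By \eqref{eq:phi},
\[
\varphi\big((1-4\varepsilon)y^*_j\big)\leqslant(1-4\varepsilon)y^*_j+4\varepsilon B .
\]
Since $c(B\one)=0$, monotonicity and convexity give $G((1-4\varepsilon)y^*)\leqslant(1-4\varepsilon)c(y^*)$. Evaluating $P(M,0)$ at $(1-4\varepsilon)x^*$ yields
\begin{equation}\label{eq:plan}
W_0\geqslant(1-4\varepsilon)\,\OPT .
\end{equation}

\smallskip\noindent{\em Step 2: comparison at common tolls.}
Let $p$ support $x^0$ in $P(M,0)$. Define
\[
u_i=\max_{h\in S_0}(w_{ih}-p_h)\geqslant0,\qquad
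r_{ih}=u_i-(w_{ih}-p_h)\geqslant0 .
\]
Put $U=\sum_iu_i$ and $R(x)=\sum_i\sum_{h\in S_0}r_{ih}x_{ih}$. Every fractional allocation satisfies
\begin{equation}\label{eq:ident}
w\cdot x=U+p\cdot y(x)-R(x).
\end{equation}
By (S1), $R(x^0)=0$, and so $W_0=U+p\cdot y-G(y)$. By (S2),
\[
G(y(x^h)-e_h)\geqslant G(y)+p\cdot\big(y(x^h)-e_h-y\big).
\]
Combining this with \eqref{eq:ident} gives
\begin{equation}\label{eq:regret}
W_0\leqslant W_h\leqslant W_0+p_h-R(x^h)\qquad(h\in S_0).
\end{equation}
In particular, $R(x^h)\leqslant p_h$. By Lemma~\ref{lem:one}, the movements that choose $h$ contribute at most $R(x^h)$ to $R(A)$. Hence $R(A)\leqslant\sum_hp_h$. Together with \eqref{eq:feas} and \eqref{eq:ident}, this gives
\begin{equation}\label{eq:loss}
\SU(A)\geqslant W_0-\sum_hp_h-p\cdot(y-N).
\end{equation}

\smallskip\noindent{\em Step 3: the sum of the tolls.}
Put $B'=B-4K\geqslant B/2$. By \eqref{eq:phi}, $G(B'\one)=0$. So (S2) gives $0\geqslant G(y)+p\cdot(B'\one-y)$, and therefore
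\[
B'\sum_hp_h\leqslant p\cdot y-G(y)\leqslant W_0 .
\]
With \eqref{eq:plan} and $1-4\varepsilon=B'/B$, we obtain
\begin{equation}\label{eq:tolls}
W_0-\sum_hp_h\geqslant\frac{B'-1}{B}\,\OPT\geqslant(1-5\varepsilon)\,\OPT .
\end{equation}

\smallskip\noindent{\em Step 4: unused places.}
Let $T=\{h\in S:p_h>0\}$. For a slot $h\notin T$, \eqref{eq:regret} gives $W_h=W_0$. The value of $x^0$ in $P(M,h)$ is at least $W_0$, so $x^h=x^0$ by uniqueness. Lemma~\ref{lem:one} then gives $N_h\leqslant y_h$.

For $h\in T$ we have $N_h\leqslant y_h+3K$. Since $\sum_jN_j\geqslant\sum_jy_j$,
\[
\sum_j(y_j-N_j)^+\leqslant\sum_j(N_j-y_j)^+\leqslant3K|T| .
\]
If $y_j>0$, then (S1) implies $p_j\leqslant\wmax$. Hence $p\cdot(y-N)\leqslant3K|T|\,\wmax$. By \eqref{eq:loss} and \eqref{eq:tolls},
\begin{equation}\label{eq:final}
\SU(A)\geqslant(1-5\varepsilon)\,\OPT-3K|T|\,\wmax .
\end{equation}
Since $|T|\leqslant n$, this proves (a) for the perturbed values.

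\smallskip\noindent{\em Step 5: interval-based costs.}
Call an interval $I$ {\em heavy} if $\sum_{j\in I}\varphi(y_j)\geqslant B|I|$. If slot $h$ lies in no heavy interval, a small increase of $y_h$ leaves $G$ unchanged, and so $p_h=0$. Thus the heavy intervals cover $T$.

By \eqref{eq:phi}, a heavy interval has $y(I)\geqslant B'|I|\geqslant B|I|/2$. A minimal cover of $T$ by heavy intervals covers each slot at most twice. Therefore
\[
|T|\leqslant\frac4B\sum_jy_j\leqslant\frac{4m'}B .
\]
Substituting this in \eqref{eq:final} proves (b) for the perturbed values.

\smallskip\noindent{\em Step 6: the original values.}
The allocation $A$ is the same for all small $\tau$. Letting $\tau\to0$ proves (a) and (b).

For (c), a scheduled movement has $w^\tau_{ia_i}\geqslant p^i_{a_i}(\tau)\geqslant0$, so its original value is positive. Hence $m'\wmax\leqslant H\,(w\cdot A)$. By feasibility, the fractional allocation $(B/C)A$ has all loads at most $B$, so it has no congestion cost. Hence $w\cdot A\leqslant(C/B)\,\OPT$. Now (b) implies (c).
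\end{proof}

\subsection{Exact optimization for the weather queue}

Call the scenarios {\em ordered} if, for any two of them, one has at least the service rate of the other in every slot. Examples are fog that lifts at a random time, and a disruption of random severity.

Under \eqref{eq:queue}, the number $\OPT$ is the value of the following linear program, in which $q^\omega_0=0$.
\begin{equation}\label{eq:lp}
\begin{aligned}
\max_{x,\,q\,\geqslant\,0}\quad & w\cdot x-g\sum_{\omega,t}\pi_\omega q^\omega_t\\
\text{subject to}\quad
& \textstyle\sum_jx_{ij}\leqslant1,\quad y_t(x)\leqslant C_t,\quad
q^\omega_t\geqslant q^\omega_{t-1}+y_t(x)-s^\omega_t\qquad\forall i,t,\omega .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:ordered}
For the weather queue with ordered scenarios, every extreme point of the set of optimal fractional allocations is integral. Consequently, there is a deterministic, dominant strategy truthful, individually rational and strongly polynomial mechanism with $\SU(A)=\OPT$.
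\end{theorem}

We use two published facts. Recall that a family of sets is {\em laminar} if any two members are disjoint or nested. First, the incidence matrix of the union of two laminar families on one ground set is totally unimodular \citep[Theorem~41.11]{schrijver}. Second, linear programs with constraint matrix entries in $\{0,\pm1\}$ can be solved in strongly polynomial time \citep{tardos}. The role of the ordering resembles that of strong quotients in the theorem of \citet{shioura} on sums of matroid rank functions.

\begin{proof}
Let $x$ be an extreme optimal fractional allocation, with loads $y$ and queues $q^\omega_t$. Put
\[
Z_\omega=\{t\in\{0,\dots,n\}:q^\omega_t=0\}.
\]
A {\em block} of $\omega$ is an interval $(a,b]$, where $a<b$ are consecutive elements of $Z_\omega$. Every block $I$ of $\omega$ satisfies $y(I)\leqslant s^\omega(I)$. Call it {\em tight} if equality holds.

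If $s^\omega\leqslant s^{\omega'}$, then \eqref{eq:queue} gives $q^\omega\geqslant q^{\omega'}$, and so $Z_\omega\subseteq Z_{\omega'}$. The sets $Z_\omega$ therefore form a chain. Hence the blocks of all the scenarios, together with the single slots, form a laminar family.

Consider the system consisting of the following equations in an unknown matrix $x'$:
\begin{itemize}
\item those of $x'_{ij}=0$ and $\sum_jx'_{ij}=1$ that $x$ satisfies;
\item those of $y_j(x')=C_j$ that $x$ satisfies, and $\sum_{j\in I}y_j(x')=s^\omega(I)$ for each tight block $I$ of each scenario $\omega$.
\end{itemize}
The supports of the equations in each group form a laminar family on $M\times S$. So the system is totally unimodular, and its right-hand side is integral. It suffices to show that $x$ is its only solution.

Suppose that $x+d$ is another solution. For small $|\eta|$, the matrix $x+\eta d$ is a fractional allocation within the limits. Fix a scenario $\omega$, and go through its blocks $(a,b]$ in time order, assuming inductively that the queue at $a$ is still zero.

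For $a<t<b$, the queue $y((a,t])-s^\omega((a,t])$ was positive. It stays positive and is affine in $\eta$. At $t=b$, this expression was either negative, and stays negative, or zero, and is held at zero by the system. So the queue at $b$ is still zero. After the last block, all the queues stay positive and are affine in $\eta$.

Thus $\SU(x+\eta d)$ is affine in $\eta$ near zero. Since $x$ is optimal, it is constant there. This contradicts the choice of $x$ as an extreme point, and so $x$ is integral.

The matrix of \eqref{eq:lp} has entries in $\{0,\pm1\}$. By complementary slackness, so does a description of its optimal face. Maximizing the coordinates of $x$ one after another over this face finds an extreme optimum $A$ in strongly polynomial time.

Finally, let $\OPT_{-i}$ be the optimum without movement $i$. Charge $i$ the weighted VCG payment
\[
\frac1{\rho_i}\Big(\OPT_{-i}-\sum_{k\ne i}w_k\cdot A_k+c(y(A))\Big).
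\]
Its utility is $(\SU(A)-\OPT_{-i})/\rho_i$, where $\SU$ uses its true values and the reports of the others. A truthful report maximizes this quantity and makes it nonnegative. The payments require $m$ further programs of the form \eqref{eq:lp}.
\end{proof}

The penalty of \ECATS, with integer thresholds, may be added to the cost. Each slot whose load equals its threshold then adds one single-slot equation to the system, and the proof is otherwise the same.

An airport may know the distribution of service in each slot without knowing how the slots are correlated. The cautious objective for this case is always tractable.

\begin{corollary}\label{cor:robust}
Suppose that a finitely supported distribution of the integer service rate is given for each slot. Within the integer slot limits, let $c(y)$ be the largest expected waiting cost over all joint distributions with these marginals. Then the conclusions of Theorem~\ref{thm:ordered} hold.
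\end{corollary}

\begin{proof}
A nondecreasing convex function of a monotone supermodular function is supermodular. By induction in \eqref{eq:queue}, each $q_t$ is therefore nonincreasing and supermodular in the service vector.

By Lorentz's inequality \citep[see][]{tchen}, the comonotone coupling maximizes the expectation of a supermodular function among all couplings of given marginals. This coupling takes the same uniformly random quantile in every slot, and it does not depend on $y$. Its scenarios are ordered, and their number is at most the total size of the supports. So Theorem~\ref{thm:ordered} applies.
\end{proof}

Our last result shows that the ordering cannot be weakened. Fix $\Omega$, and fix rational $\pi_\omega>0$ and $g>0$. A {\em slot type} is a vector $\sigma=(\sigma^\omega)_{\omega\in\Omega}$ of positive integer service rates. Two types $\sigma,\hat\sigma$ {\em cross} if $\sigma^\alpha<\sigma^\beta$ and $\hat\sigma^\alpha>\hat\sigma^\beta$ for some scenarios $\alpha,\beta$.

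\begin{theorem}\label{thm:hard}
Let $\Sigma$ be a finite set of slot types. Consider the weather queue instances in which every slot has a type in $\Sigma$, with the limits and values as part of the input.
\begin{enumerate}
\item[(a)] If no two types in $\Sigma$ cross, an optimal allocation can be found in strongly polynomial time.
\item[(b)] Otherwise, there is a $\gamma>0$ such that it is NP-hard to find an allocation whose social utility is within $\gamma n\,\wmax$ of that of the best allocation.
\end{enumerate}
\end{theorem}

For two equally likely scenarios and the types $(C-1,C)$ and $(C,C-1)$, with $C\geqslant4$, the hard instances can be taken to be $(C-1,C)$-bounded. Neither $\gamma$ nor the values in them depend on $C$, and their social utility is at most $nC\wmax$. So a relative loss of order $1/C$ in Theorem~\ref{thm:main}(c) is unavoidable unless $\mathrm{P}=\mathrm{NP}$, even without incentive constraints.

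\section{Conclusions}\label{sec:concl}

We have given two answers to the question of cascading congestion. For a runway queue with linear waiting cost, the slot types that allow efficient exact optimization are, unless $\mathrm{P}=\mathrm{NP}$, precisely those that keep the weather scenarios ordered. In that case all the guarantees of \ECATS\ carry over. For general polyhedral convex congestion with enough congestion-free capacity, leave-one-out tolls retain determinism, truthfulness and feasibility, at the loss stated in Theorem~\ref{thm:main}.

\subsection*{Limitations and Future Research Directions}

The guarantee for \LOTS\ is asymptotic. Its hypothesis forces $C\geqslant512$, which is far above the capacity of a real slot. Theorem~\ref{thm:ordered} has no such restriction. For \LOTS, we prove a polynomial running time but not a strongly polynomial one.

The best relative loss in the setting of Theorem~\ref{thm:main}(c) lies between the orders $1/C$ and $C^{-1/3}$, and we do not know where. When the ratios between positive weighted values are unbounded, our bound has an additive term. Removing it with a deterministic mechanism remains open.

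Finally, each agent in our model uses at most one slot. The proof of Lemma~\ref{lem:one} gives no useful load bound for airlines that bid for many movements jointly, or for flights that need slots at two congested airports.

\begin{thebibliography}{99}

\bibitem[Archer et~al.(2003)]{archer}
A.~Archer, C.~Papadimitriou, K.~Talwar, and \'E.~Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. In \emph{SODA}, 2003.

\bibitem[Azar et~al.(2007)]{azar}
Y.~Azar, I.~Gamzu, and S.~Gutner. Truthful unsplittable flow for large capacity networks. In \emph{SPAA}, 2007.

\bibitem[Ball et~al.(2003)]{ball}
M.~O. Ball, R.~Hoffman, A.~R. Odoni, and R.~Rifkin. A stochastic integer program with dual network structure and its application to the ground-holding problem. \emph{Operations Research}, 51(1), 2003.

\bibitem[Bartal et~al.(2003)]{bartal}
Y.~Bartal, R.~Gonen, and N.~Nisan. Incentive compatible multi unit combinatorial auctions. In \emph{TARK}, 2003.

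\bibitem[Berman and Karpinski(1999)]{berman}
P.~Berman and M.~Karpinski. On some tighter inapproximability results. In \emph{ICALP}, 1999.

\bibitem[Carlin and Park(1970)]{carlin}
A.~Carlin and R.~E. Park. Marginal cost pricing of airport runway capacity. \emph{American Economic Review}, 60(3), 1970.

\bibitem[C\'ordoba and Hammond(1998)]{cordoba}
J.~M. C\'ordoba and P.~J. Hammond. Asymptotically strategy-proof Walrasian exchange. \emph{Mathematical Social Sciences}, 36(3), 1998.

\bibitem[Dixit et~al.(2021)]{dixit}
A.~Dixit, G.~Shakya, S.~K. Jakhar, and S.~Nath. Egalitarian and congestion aware truthful airport slot allocation mechanism. arXiv preprint, 2021.

\bibitem[Dobzinski and Nisan(2010)]{dobzinski}
S.~Dobzinski and N.~Nisan. Mechanisms for multi-unit auctions. \emph{Journal of Artificial Intelligence Research}, 37, 2010.

\bibitem[Glover and Ball(2013)]{glover}
C.~N. Glover and M.~O. Ball. Stochastic optimization models for ground delay program planning with equity--efficiency tradeoffs. \emph{Transportation Research Part C}, 33, 2013.

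\bibitem[Goldberg et~al.(2006)]{goldberg}
A.~V. Goldberg, J.~D. Hartline, A.~R. Karlin, M.~Saks, and A.~Wright. Competitive auctions. \emph{Games and Economic Behavior}, 55(2), 2006.

\bibitem[Hsu et~al.(2016)]{hsu}
J.~Hsu, J.~Morgenstern, R.~Rogers, A.~Roth, and R.~Vohra. Do prices coordinate markets? In \emph{STOC}, 2016.

\bibitem[Jacquillat and Odoni(2015)]{jacquillat}
A.~Jacquillat and A.~R. Odoni. An integrated scheduling and operations approach to airport congestion mitigation. \emph{Operations Research}, 63(6), 2015.

\bibitem[Kovalenkov(2002)]{kovalenkov}
A.~Kovalenkov. Simple strategy-proof approximately Walrasian mechanisms. \emph{Journal of Economic Theory}, 103(2), 2002.

\bibitem[Krysta et~al.(2015)]{krysta}
P.~Krysta, O.~Telelis, and C.~Ventre. Mechanisms for multi-unit combinatorial auctions with a few distinct goods. \emph{Journal of Artificial Intelligence Research}, 53, 2015.

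\bibitem[Lavi and Swamy(2011)]{laviswamy}
R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{Journal of the ACM}, 58(6), 2011.

\bibitem[Nisan and Ronen(2007)]{nisanronen}
N.~Nisan and A.~Ronen. Computationally feasible VCG mechanisms. \emph{Journal of Artificial Intelligence Research}, 29, 2007.

\bibitem[Ribeiro et~al.(2018)]{ribeiro}
N.~A. Ribeiro, A.~Jacquillat, A.~P. Antunes, A.~R. Odoni, and J.~P. Pita. An optimization approach for airport slot allocation under IATA guidelines. \emph{Transportation Research Part B}, 112, 2018.

\bibitem[Schrijver(2003)]{schrijver}
A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem[Shioura(2012)]{shioura}
A.~Shioura. Matroid rank functions and discrete concavity. \emph{Japan Journal of Industrial and Applied Mathematics}, 29, 2012.

\bibitem[Spieksma(1999)]{spieksma}
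F.~C.~R. Spieksma. On the approximability of an interval scheduling problem. \emph{Journal of Scheduling}, 2(5), 1999.

\bibitem[Tardos(1986)]{tardos}
\'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Operations Research}, 34(2), 1986.

\bibitem[Tchen(1980)]{tchen}
A.~H. Tchen. Inequalities for distributions with given marginals. \emph{Annals of Probability}, 8(4), 1980.

\bibitem[Vickrey(1969)]{vickrey}
W.~S. Vickrey. Congestion theory and transport investment. \emph{American Economic Review}, 59(2), 1969.

\bibitem[Zografos et~al.(2012)]{zografos}
K.~G. Zografos, Y.~Salouras, and M.~A. Madas. Dealing with the efficient allocation of scarce resources at congested airports. \emph{Transportation Research Part C}, 21(1), 2012.

\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Claim~\ref{cl:ties}]
Each program is feasible, because $x=0$ has cost $c(3K\one)=0$. Since $G$ is polyhedral, the extreme optimal solutions lie in a finite set that does not depend on $\tau$. The objective values of two distinct points of this set differ by a nonzero polynomial in $\tau$, because every coordinate has its own power of $\tau$. Hence the optimum is unique for small $\tau>0$.

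Only the $C+1$ linear pieces of $\varphi$ on $(-\infty,C]$ are needed to describe $G$, and $C\leqslant B^{3/2}<m^{3/2}$. So $P(M\setminus\{i\},0)$ is a linear program of polynomial size. Write it in standard form, with explicit load variables and the constraints $y=y(x)$. The optimal multipliers of these constraints are supporting tolls.

For every basis, the reduced costs and the multipliers are polynomials in $\tau$. They have degree at most $mn$ and coefficients of polynomial bit size. We can therefore compute a $\tau_0>0$ of polynomial bit size such that no nonzero reduced-cost polynomial has a root in $(0,\tau_0]$. A basis that is optimal at $\tau_0$ is then optimal throughout $(0,\tau_0]$. Find one with a fixed deterministic polynomial-time algorithm, and let $p^i(\tau)$ be its multipliers. This computation does not use the report of $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:truth}]
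By Claim~\ref{cl:ties}, the prices $p^i_h(0)/\rho_i$ do not depend on the report of $i$. They are nonnegative, being limits of nonnegative numbers.

Under a truthful report, letting $\tau\to0$ in the allocation rule shows that $a_i$ maximizes
\[
v_{ih}-p^i_h(0)/\rho_i\qquad\text{over }h\in S_0 .
\]
Any other report selects an option from the same list at the same price. This proves truthfulness. Option $0$ is free, which gives individual rationality.

Finally, $a_i$ is found by comparing the lowest-order coefficients at which the $n+1$ utility polynomials differ. So the running time is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
If no two types cross, the scenarios of every instance are ordered. Then Theorem~\ref{thm:ordered} proves (a).

For (b), let $\sigma^\alpha<\sigma^\beta$ and $\hat\sigma^\alpha>\hat\sigma^\beta$. We build a gadget in which a middle slot conflicts with two outer slots. The use of such a gadget to encode a Boolean variable follows the reduction of \citet{spieksma} for interval scheduling.

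\smallskip\noindent{\em The gadget.}
The {\em idle capacity} of slot $t$ in scenario $\omega$ is $(s^\omega_t-q^\omega_{t-1}-y_t)^+$. The gadget is the following sequence of slots with base loads.
\begin{itemize}
\item It starts with a slot $j$ of type $\sigma$ and base load $\sigma^\alpha$.
\item Next comes a slot $k$ of type $\hat\sigma$ and base load $\hat\sigma^\alpha-1$.
\item Empty slots of type $\sigma$ follow, until one of them, called $l$, has idle capacity in scenario $\beta$. Give $l$ the base load that leaves exactly one idle unit there in scenario $\beta$.
\item Further empty slots of type $\sigma$ follow, until every scenario has at least three idle units after $l$.
\end{itemize}
The limits of $j$, $k$ and $l$ are their base loads plus one. No movement will value the other slots, so their limits are irrelevant. Even with three extra movements, every queue is empty at the end of the gadget.

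For $Q\subseteq\{j,k,l\}$, let $F(Q)$ be the increase in expected cost when one movement is added to each slot of $Q$. Put
\[
J(Q)=F(Q)-\sum_{t\in Q}F(\{t\}).
\]
Define $J_\omega$ in the same way for a single scenario, so that $J=\sum_\omega\pi_\omega J_\omega$.

Let $f_\omega(t)$ be the first slot at or after $t$ with idle capacity. A movement added at $t$ raises the queue by one in the slots $t,\dots,f_\omega(t)-1$, and uses one idle unit at $f_\omega(t)$. It changes no other queue or idle capacity. Adding movements can only increase $f_\omega$, so $J$ is supermodular.

Now take $f_\omega$ at the base loads. For $t\ne t'$, the number $J_\omega(\{t,t'\})$ is zero unless $f_\omega(t)=f_\omega(t')$ and this slot has exactly one idle unit. In that case it equals $g$ times the distance from this slot to the next slot with idle capacity. Since $f_\omega$ is nondecreasing in $t$,
\[
0\leqslant J_\omega(\{j,l\})\leqslant\min\big\{J_\omega(\{j,k\}),\,J_\omega(\{k,l\})\big\}\qquad\text{for every }\omega .
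\]

In scenario $\alpha$, we have $f_\alpha(j)=f_\alpha(k)=k$, with one idle unit at $k$. Hence $J_\alpha(\{j,k\})>0=J_\alpha(\{j,l\})$. In scenario $\beta$, we have $f_\beta(j)=j$ and $f_\beta(k)=f_\beta(l)=l$, with one idle unit at $l$. Hence $J_\beta(\{k,l\})>0=J_\beta(\{j,l\})$.

Let $\theta=\min\{J(\{j,k\}),J(\{k,l\})\}$. Summing over the scenarios gives $0\leqslant J(\{j,l\})=\theta-2\delta$ for some $\delta>0$. Supermodularity gives $J(\{j,k,l\})\geqslant2\theta$.

Set $b_j=b_l=\theta-\delta$ and $b_k=\theta$. Checking the eight sets $Q$ gives
\begin{equation}\label{eq:states}
\sum_{t\in Q}b_t-J(Q)\ \begin{cases}=\theta&\text{if }Q=\{j,l\}\text{ or }Q=\{k\},\\ \leqslant\theta-\delta&\text{otherwise.}\end{cases}
\end{equation}
Call the states $\{j,l\}$ and $\{k\}$ {\em true} and {\em false}, respectively.

\smallskip\noindent{\em The reduction.}
It is NP-hard to approximate {\sc Max-2Sat} within some constant factor, even if each variable occurs at most three times \citep{berman}. Repeatedly fix the variables that occur with only one sign, and negate variables where needed. Each remaining variable then has one negative occurrence and at most two positive ones.

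Concatenate one gadget per variable. Associate its negative occurrence with $k$ and its positive occurrences with $j$ and $l$. All weights are one. There are three kinds of movements.
\begin{itemize}
\item Each slot $t\in\{j,k,l\}$ of each gadget has a {\em filler}, which values only $t$, at $F(\{t\})+b_t$.
\item Each clause has a movement that values only the slots $t$ of its literals, at $F(\{t\})+b_t+\delta/3$.
\item Each unit of base load is a movement that values only its own slot. Its value is a constant that exceeds every value above by more than the largest finite cost of a gadget with traffic only in $j,k,l$.
\end{itemize}

Take any allocation within the limits. Remove the assignments of value zero. Then insert each missing base movement, displacing a non-base movement if its slot is full. Neither operation lowers the social utility. Every gadget now has a state $Q$.

Let $V$ be the social utility of the base movements alone, plus $\theta$ for each gadget. By \eqref{eq:states}, a gadget that is neither true nor false loses at least $\delta$, and it holds at most three clause movements. So the social utility is at most $V+z\delta/3$, where $z$ counts the clause movements in true or false gadgets. The states of those gadgets define a truth assignment that satisfies these $z$ clauses.

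Conversely, a truth assignment satisfying $z$ clauses gives an allocation of social utility $V+z\delta/3$, with fillers completing the chosen states.

An additive error of $\gamma n\,\wmax$ in social utility therefore gives an error of at most $3\gamma n\,\wmax/\delta$ clauses. Here $\wmax$ and $\delta$ are constants, $n$ is at most a constant times the number of clauses, and at least half of the clauses can be satisfied. A small enough $\gamma$ proves (b).

Finally, take two equally likely scenarios, $\sigma=(C-1,C)$ and $\hat\sigma=(C,C-1)$, with $C\geqslant4$. The gadget has four slots, with base loads $C-1,C-1,C-1,0$, and all limits may be set to $C$. Its queues do not depend on $C$, so neither do the values or $\gamma$. This proves the remark after the theorem.
\end{proof}

\end{document}
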